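# Negative Weights in Deep Fréchet Neural Networks: A Sharp Trade-off with Width and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep Fréchet neural network (DFNN) predicts a metric-space-valued response by a weighted Fréchet mean, with weights computed from learned features. Some weights are negative, and this can destroy the convexity of the output layer. We ask how small the hidden layers can make the negative weights without losing accuracy. The answer is a quantization error. We prove that a DFNN with $k$ nodes in its last hidden layer and little negative weight is close to a regressogram with at most $k+1$ cells. The bound is linear in the negative weight, with a constant independent of the architecture and the predictor distribution. For Euclidean and convexly constrained responses, a matching construction shows that the least negative weight permitting arbitrarily accurate prediction has the order of the $(k+1)$-point quantization error of the regression function. For a linear model in dimension $p$, the least negative weight in $L^\alpha$ norm is of order $k^{-1/p}$ when $\alpha\ge2$ and of order $k^{-2/p}$ when $1\le\alpha<2$. The threshold $k^{-1/p}$ is also sharp, up to constants, for smooth problems on convex Riemannian balls.

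## 1 Introduction

Networks, compositions, covariance matrices and directions are increasingly used as responses in regression. They lie in metric spaces, where the usual regression target is the conditional Fréchet mean. Global Fréchet regression (Petersen and Müller, 2019) approximates this target by a Fréchet mean weighted with the least-squares weights. Kim, Chen and Dubey (2025) apply this construction to the last hidden layer of a ReLU network and train the hidden layers end to end. They call the result a deep Fréchet neural network (DFNN), and establish universal approximation and generalization bounds for it.

Least-squares weights can be negative, which causes several difficulties in that work. A weighted average of graph Laplacians need not be a graph Laplacian, so exact training must differentiate through a projection. On the sphere, the output objective need not be convex. The generalization theory assumes that this objective has a well-separated minimizer for every value of the parameters. Zhou and Uribe (2026) show that the total negative weight controls the behavior of such objectives. For fixed predictors, they identify query points at which it is small.

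In a DFNN, however, the variables that determine the weights are learned. This suggests a question that does not arise for global Fréchet regression: *how close to nonnegative can the hidden layers make the weights while the predictions remain accurate?*

The two extremes are familiar. Indicator features give nonnegative weights, but their error is of order $k^{-1/p}$ for $k$ features in dimension $p$. Linear features fit a linear model exactly, with negative weight of constant order. A nonnegative smoother of rank $k$ can reproduce linear functions with error $O(k^{-2/p})$, so one might expect negative weight of that order to suffice for an exact fit. We show that a DFNN needs negative weight of order $k^{-1/p}$, and that this amount suffices. The order $k^{-2/p}$ is attainable on average only by giving very large negative weights to rare inputs.

Section 2 defines the quantities of interest, Section 3 states the results, and Section 4 discusses their scope. Related work is reviewed in Appendix A. The proofs are in Appendices B–E.

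### Main Contributions

- We prove that a DFNN with nearly nonnegative weights is nearly a regressogram, with a linear bound and a universal constant (Theorem 1). The result holds at every depth and width, for both population and sample weights.
- For convex subsets of Euclidean spaces and arbitrary predictor distributions, we determine up to constants the least negative weight compatible with arbitrarily accurate prediction (Theorem 2).
- For the linear model, we determine this quantity in every $L^\alpha$ norm and find a jump at $\alpha=2$ (Theorem 3).
- For Riemannian responses, we locate up to constants the negative weight at which a DFNN starts to improve on the regressogram rate (Theorem 4). Slightly above this threshold, a strongly convex output layer is compatible with error that decays faster than every power of $k$.

## 2 Negative Weights in a DFNN

Let $(\Omega,d)$ be a separable metric space. Let $(X,Y)$ take values in $\mathcal D\times\Omega$, where $\mathcal D=[0,1]^p$, and let $\mu$ be the law of $X$. Integrals over $\mathcal D$, and $L^\alpha$ norms for $\alpha<\infty$, are taken with respect to $\mu$. The norm $\|\cdot\|_\infty$ is the supremum over all of $\mathcal D$. The regression target is
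$$
m_\oplus(x)\in\operatorname*{arg\,min}_{\omega\in\Omega}M(\omega,x),\qquad M(\omega,x)=\mathbb E\{d^2(Y,\omega)\mid X=x\}.
$$

A *feature map of width $k$* is a bounded Borel map $g:\mathcal D\to\mathbb R^k$ whose covariance matrix $\Sigma_g=\operatorname{Cov}\{g(X)\}$ is nonsingular. Its weights and predictions are
$$
s_g(x,x')=1+\{g(x)-\mathbb Eg(X)\}^\top\Sigma_g^{-1}\{g(x')-\mathbb Eg(X)\},
$$
$$
m_g(x)\in\operatorname*{arg\,min}_{\omega\in\Omega}M_g(\omega,x),\qquad M_g(\omega,x)=\int s_g(x,x')M(\omega,x')\,d\mu(x'). \tag{1}
$$
As in Kim et al. (2025), we assume that minimizers exist. If there are several, $m_g$ is any measurable selection. The function $s_g$ is the kernel of the orthogonal projection of $L^2(\mu)$ onto the span of $1$ and the coordinates of $g$.

Let $\mathcal G_k$ be the set of feature maps computed by the last hidden layer of a ReLU network, where this layer has at most $k$ nodes. The depth and the other widths are unrestricted. For $g\in\mathcal G_k$, Eq. (1) is the DFNN output layer.

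We define the *negative mass* at $x$ and the prediction error by
$$
\eta_g(x)=\int\max\{-s_g(x,x'),0\}\,d\mu(x'),\qquad \operatorname{Err}(g)=\mathbb E\,d\{m_g(X),m_\oplus(X)\}.
$$
We measure $\eta_g$ either by its norms $\|\eta_g\|_\alpha$ or by
$$
\nu(g)=\mathbb E\{\eta_g(X)+\eta_g(X)^2\}.
$$
The least negative mass compatible with arbitrarily accurate prediction is then
$$
\nu^*(k)=\lim_{\varepsilon\downarrow0}\ \inf\{\nu(g):g\in\mathcal G_k,\ \operatorname{Err}(g)\le\varepsilon\}.
$$
We define $\eta^*_\alpha(k)$ in the same way, with $\|\eta_g\|_\alpha$ in place of $\nu(g)$.

A *partition* $\mathcal P$ is a finite or countable Borel partition of $\mathcal D$ into cells of positive probability. Its kernel is
$$
\pi_{\mathcal P}(x,x')=\sum_{A\in\mathcal P}\frac{1_A(x)1_A(x')}{\mu(A)}.
$$
Replacing $s_g$ by $\pi_{\mathcal P}$ in Eq. (1) gives the *regressogram* $m_{\mathcal P}$, which predicts the Fréchet mean of the responses in each cell. A predictor with at most $n$ values has error at least the quantization error (Graf and Luschgy, 2000)
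$$
Q_n=\inf_{S\subset\Omega,\ |S|\le n}\mathbb E\,d\{m_\oplus(X),S\}.
$$

**Remark 1.** Extra features can reduce the negative mass even when they do not improve the fit. Let $X$ be uniform on $[0,1]$, let $\Omega=\mathbb R$, and let $m_\oplus(x)=x$. The single feature $f(x)=\sqrt{12}(x-1/2)$ gives an exact fit with $\|\eta_f\|_\infty=1/3$. Now let $\mathcal P$ consist of $n\ge2$ equal intervals, and let $\bar f$ be the cellwise average of $f$. Then
$$
\pi_{\mathcal P}(x,x')+f(x)f(x')-\frac{\bar f(x)\bar f(x')}{1-n^{-2}}
$$
is the kernel of an orthogonal projection of rank $n$ that fixes $1$ and $f$. The fit is still exact, and the negative mass is at most $3/(2n)$. The results below show that this order cannot be improved.

## 3 Theoretical Results

The lower bound requires one condition on the response space.

**Assumption 1.** The space $\Omega$ has finite diameter $D$. There is $\kappa>0$ such that, for every Borel probability measure $\rho$ on $\Omega$, some $b\in\Omega$ satisfies
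$$
\int\{d^2(y,\omega)-d^2(y,b)\}\,d\rho(y)\ge\kappa\, d^2(\omega,b)\quad\text{for all }\omega\in\Omega.
$$

This condition concerns nonnegative weights only. It holds with $\kappa=1$ on bounded closed convex subsets of Hadamard spaces (Sturm, 2003). It also holds on spherical caps of radius less than $\pi/4$.

**Theorem 1.** *There is a universal constant $C$ such that, for every $\mu$ and every feature map $g$ of width $k$, some partition $\mathcal P$ with at most $k+1$ cells has the following properties.*

*(i) The weights satisfy*
$$
2\|\eta_g\|_1\le\iint|s_g-\pi_{\mathcal P}|\le C\nu(g).
$$

*(ii) Under Assumption 1, $\mathbb E\,d\{m_g(X),m_{\mathcal P}(X)\}\le C(D/\kappa)\nu(g)$. Consequently,*
$$
\operatorname{Err}(g)+C\frac D\kappa\,\nu(g)\ge Q_{k+1}. \tag{2}
$$

The first inequality in (i) holds for every partition. Hence, when $\|\eta_g\|_\infty\le1$, the mean negative mass equals the distance from $s_g$ to the nearest partition kernel, up to universal factors.

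**Remark 2.** Theorem 1 applies to the empirical distribution of a training sample of size $n$. Let $H$ be the hat matrix of the learned features and an intercept, and put $\eta_i=\sum_j\max(-H_{ij},0)$. The observations can then be split into at most $k+1$ groups, with group-averaging matrix $H'$, so that
$$
\sum_{i,j}|H_{ij}-H'_{ij}|\le C\sum_i(\eta_i+\eta_i^2).
$$
The constant does not depend on $n$, on $k$, or on the conditioning of the features.

The next theorem shows that the bound in Eq. (2) has the right order for each individual problem in a flat space. It covers graph Laplacians, Aitchison compositions, and quantile functions on a fixed grid.

**Theorem 2.** *Let $\Omega$ be a closed convex subset of a Euclidean space, and let $\mathbb E|Y|^2<\infty$. Suppose that $m_\oplus$ is bounded and not almost surely constant. Then, for all sufficiently large $k$,*
$$
c\,Q_{k+1}\le\nu^*(k)\le C\,Q_{k+1}.
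$$
*The constants $c,C>0$ depend only on the diameter of the range of $m_\oplus$ and the smallest nonzero eigenvalue of $\operatorname{Cov}\{m_\oplus(X)\}$.*

The second moment in the definition of $\nu$ is necessary, as the linear model shows.

**Theorem 3.** *Let $X$ be uniform on $[0,1]^p$, let $\Omega=\mathbb R^p$, and let $\mathbb E|Y|^2<\infty$ and $m_\oplus(x)=x$. For all sufficiently large $k$, with constants depending only on $p$,*
$$
\eta_\alpha^*(k)\asymp
\begin{cases}
k^{-2/p},&1\le\alpha<2,\\
k^{-1/p},&2\le\alpha\le\infty.
\end{cases}
$$

**Remark 3.** It follows that Theorem 1(i) fails if $\eta_g^2$ is replaced by $\eta_g^\alpha$ for any $1\le\alpha<2$. The networks that attain the faster rate have very large features on a set of very small probability. Outside this set, their weights imitate a kernel smoother. Inside it, their negative mass is large. A small mean negative mass therefore gives no uniform control of the output layer.

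We now turn to curved response spaces.

**Assumption 2.** The space $\Omega$ is a compact, geodesically convex normal ball in a Riemannian manifold. The function $d^2$ is smooth on $\Omega\times\Omega$. There are constants $0<\kappa\le\bar\kappa$ such that the eigenvalues of $\operatorname{Hess}_\omega d^2(y,\omega)$ lie in $[2\kappa,2\bar\kappa]$ for all $y,\omega\in\Omega$.

**Assumption 3.** The law $\mu$ has a density bounded away from zero on $\mathcal D$. The function $M$ is $C^\infty$ on $\Omega\times\mathcal D$. The map $m_\oplus$ is a smooth embedding of $\mathcal D$ into the interior of $\Omega$.

**Assumption 4.** For every $x\in\mathcal D$, the random tangent vector $\nabla_\omega M(m_\oplus(x),X)$ has nonsingular covariance.

Assumption 2 implies Assumption 1. It holds for all sufficiently small balls, for spherical caps of radius less than $\pi/4$, and for all balls in Hadamard manifolds. Assumption 3 makes the problem smooth and $p$-dimensional. Assumption 4 follows from the other two when $\dim\Omega=p$. In a Euclidean space, it says that $m_\oplus(X)$ does not lie in a hyperplane.

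Under Assumption 2,
$$
\|\eta_g\|_\infty\le\frac{\kappa}{2\bar\kappa}\quad\Longrightarrow\quad \operatorname{Hess}_\omega M_g(\omega,x)\succeq\kappa I\quad\text{for all }\omega,x. \tag{3}
$$
Indeed, the positive weights contribute at least $2\kappa I$, and the negative weights remove at most $2\bar\kappa\eta_g(x)I$; compare Lemma 5.2 of Zhou and Uribe (2026). Networks that obey this bound satisfy the separation and growth conditions in Assumptions 9, 12 and 14 of Kim et al. (2025). We therefore consider the best error under a uniform bound on the negative mass,
$$
\mathcal E(k,\eta)=\inf\{\operatorname{Err}(g):g\in\mathcal G_k,\ \|\eta_g\|_\infty\le\eta\}.
$$

**Theorem 4.** *Under Assumptions 2–4, there are constants $c,C>0$ such that the following hold for all sufficiently large $k$.*

*(i) If $0<\eta\le ck^{-1/p}$, then $ck^{-1/p}\le\mathcal E(k,\eta)\le Ck^{-1/p}$.*

*(ii) If $\eta\ge Ck^{-1/p}$, then $\mathcal E(k,\eta)\le Ck^{-2/p}$.*

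*Moreover,*

*(iii) for every $0<\zeta<1/p$ and every $N$, we have $\mathcal E(k,k^{-\zeta})=O(k^{-N})$ as $k\to\infty$.*

**Corollary 5.** *Under Assumptions 2–4, let $\varepsilon,\eta>0$ be sufficiently small, with $\varepsilon\ge\eta^2$. The least last-layer width of a DFNN with $\operatorname{Err}(g)\le\varepsilon$ and $\|\eta_g\|_\infty\le\eta$ is of order $(\varepsilon+\eta)^{-p}$. In the linear model of Theorem 3, the same holds without the restriction $\varepsilon\ge\eta^2$.*

All upper bounds in this section hold for networks with two hidden layers. All lower bounds hold for arbitrary feature maps, so greater depth does not change the trade-off.

## 4 Discussion

The width of the last hidden layer determines how nearly nonnegative the weights of an accurate DFNN can be. Requiring exact nonnegativity reduces a DFNN to a regressogram. Allowing negative mass just above the quantization error changes the approximation rate, and for large $k$ it keeps the output objective strongly convex at every input. This suggests training under a small positive bound on $\max_i\eta_i$. Theorem 3 shows that a penalty on the mean of the $\eta_i$ is not equivalent.

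The lower bound uses the fact that DFNN weights form an orthogonal projection. It does not apply to the simplex-valued output weights of Zhou, Iao and Müller (2026).

We have not optimized the constant in Theorem 1, and the value given by the proof is large. Theorem 4 locates the threshold up to constants, but we do not claim that the error rate in part (ii) is optimal. Apart from Remark 2, the results concern population approximation. Estimation and optimization under a constraint on the negative mass remain to be studied.

## References

Bahadur, R. R. (1955). Measurable subspaces and subalgebras. *Proc. Amer. Math. Soc.* 6, 565–570.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87, 376–382.

Douglas, R. G. (1965). Contractive projections on an $L_1$ space. *Pacific J. Math.* 15, 443–462.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Springer.

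Halmos, P. R. (1950). Normal dilations and extensions of operators. *Summa Brasil. Math.* 2, 125–134.

Kim, K., Chen, Y. and Dubey, P. (2025). DFNN: A deep Fréchet neural network framework for learning metric-space-valued responses. arXiv:2510.17072.

Kitaev, A. (2024). Almost-idempotent quantum channels and approximate $C^*$-algebras. arXiv:2405.02434.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory.* Hindustan Publishing.

Kun, G. (2016). On sofic approximations of property (T) groups. arXiv:1606.04471.

Leshno, M., Lin, V. Ya., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867.

Matabuena, M., Luo, X. and Madrid Padilla, O. H. (2026). Deep learning for random objects in metric spaces: Beyond manifold assumptions. arXiv:2610.31328.

Nguyen, D. T. and Uribe, C. A. (2026). Fréchet regression on the Bures–Wasserstein manifold. arXiv:2604.03566.

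Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47, 691–719.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 357–390.

Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable.* Pergamon.

Zhou, Y., Iao, S. I. and Müller, H.-G. (2026). End-to-end deep learning for predicting metric space-valued outputs.

Zhou, Y. and Uribe, C. A. (2026). Proximal DCA for Fréchet regression on Riemannian manifolds with bounded curvature. arXiv:2605.23097.

## A Detailed Review of Related Work

### A.1 Signed Weights in Fréchet Regression

The negative mass appears in Theorem 4.1 of Zhou and Uribe (2026), where a bound on it ensures that the minimizers lie in the interior of a ball. Nguyen and Uribe (2026) study when signed barycenters are well posed in the Bures–Wasserstein geometry. Both papers take the predictors as given. Zhou, Iao and Müller (2026) and Matabuena, Luo and Madrid Padilla (2026) use neural networks with output rules that do not involve least-squares weights. We know of no earlier result that minimizes the negative mass over features.

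### A.2 Positive and Nearly Positive Projections

An orthogonal projection that preserves positivity and constants is a conditional expectation (Bahadur, 1955; see also Douglas, 1965). This is the case $\nu(g)=0$ of Theorem 1(i).

The closest quantitative result we know is due to Kitaev (2024). A finite-dimensional channel that is nearly idempotent in completely bounded norm factors approximately through a $C^*$-algebra, with a linear, dimension-free error. For Markov kernels, this hypothesis controls every row. Proposition 6 below assumes symmetry, but controls the rows only on average, and it produces a partition. The averaged form is needed to reach the critical exponent $\alpha=2$.

Related decompositions, under different hypotheses, appear in Kun (2016) and in Lemma 3.2 of *Quantum soundness of low-degree testing* (arXiv:2612.50159). The latter credits its approach to Alekseev, Liu and Thom. Our proof does not use these results.

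### A.3 Classical Ingredients

Adjusting positive weights slightly so that they reproduce given functions is the idea of calibration (Deville and Särndal, 1992). Lemma 8 does this while preserving the projection property. For $\alpha<2$, the lower bound in Theorem 3 uses the quadratic test function of Korovkin (1960). The upper bound combines a Durrmeyer-type smoother with the standard dilation of a positive contraction to a projection (Halmos, 1950). The last step of Proposition 6 is a Dobrushin-type contraction argument.

## B Proof of Theorem 1

In this appendix we work modulo null sets. For kernels $a,b$, write
$$
a_x=a(x,\cdot),\qquad \|a\|=\iint|a|,\qquad (ab)(x,z)=\int a(x,y)b(y,z)\,d\mu(y).
$$
Thus $a^2$ denotes composition. For a function $v$, write $av=\int a(\cdot,y)v(y)\,d\mu(y)$ and $v(A)=\int_Av$.

A *symmetric Markov kernel* is a symmetric kernel $q\ge0$ with $\int q_x=1$. Composition with such a kernel, on either side, does not increase $\|\cdot\|$.

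### B.1 Rounding a Markov Kernel

**Proposition 6.** *For every symmetric Markov kernel $q$, there is a partition $\mathcal P$ with $\|q-\pi_{\mathcal P}\|\le C\|q^2-q\|$, where $C$ is universal.*

*Proof.* Put $\varepsilon(x)=\|(q^2)_x-q_x\|_1$ and $\varepsilon=\|q^2-q\|=\mathbb E\varepsilon(X)$. Let $X_0,X_1,X_2$ be the stationary Markov chain with marginal $\mu$ and transition density $q$. Define
$$
\rho(x,y)=\tfrac12\|q_x-q_y\|_1,\qquad \bar\rho(x)=\int q(x,y)\rho(x,y)\,d\mu(y),\qquad G_x(t)=\int\min(q_x,t).
$$
Each $G_x$ is an absolutely continuous distribution function on $[0,\infty)$.

*Step 1: the functions $G_{X_0}$ and $G_{X_1}$ are close.* By concavity,
$$
\int q(x,y)G_y(t)\,d\mu(y)\le\int\min\{(q^2)_x,t\}\le G_x(t)+\varepsilon(x)/2. \tag{4}
$$
For two such distribution functions, let $I(G,H)=\int(1-G)(H-G)\,dG$. With $\Delta=H-G$, which vanishes at $0$ and $\infty$, integration by parts gives
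$$
I(G,H)+I(H,G)=\int\Delta^2\,dG-\int(1-G)\Delta\,d\Delta+\int\Delta^2\,d\Delta=\frac12\int\Delta^2\,dG.
$$
Set
$$
w(x)=\int q(x,y)\int(G_y-G_x)^2\,dG_x\,d\mu(y).
$$
The pair $(X_0,X_1)$ is exchangeable, and $\int(1-G)\,dG=1/2$. The identity above and Eq. (4) therefore yield
$$
\mathbb Ew(X)=4\,\mathbb EI(G_{X_0},G_{X_1})\le\varepsilon. \tag{5}
$$

*Step 2: most rows are close to the rows of their neighbors.* Fix $x$ and write $u=q_x$. Fix $t$ with $h=1-G_x(t)>0$, and put
$$
A=\{u>t\},\qquad v=(u-t)_+,\qquad b(t)=\int u(y)|G_y(t)-G_x(t)|\,d\mu(y).
$$
Then $\int qv=\int v=v(A)=h$. Since $qu=(q^2)_x$ and
$$
qv\ge(qu-t)_+\ge v-(u-qu)_+,
$$
we have $(qv)(A)\ge h-\varepsilon(x)/2$. By symmetry of $q$,
$$
\int v(y)q_y(A^c)\,d\mu(y)=(qv)(A^c)\le\varepsilon(x)/2.
$$
Next, $G_x(t)=t\mu(A)+u(A^c)$, while $G_y(t)\le t\mu(A)+q_y(A^c)$. Hence
$$
u(A^c)\le q_y(A^c)+|G_y(t)-G_x(t)|.
$$
Multiplying by $v(y)$, integrating, and using $v\le u$ gives
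$$
h\,u(A^c)\le\varepsilon(x)/2+b(t). \tag{6}
$$
Because $u>t$ on $A$, we also have
$$
\rho(x,y)=\int(q_y-u)_+\le q_y(A^c)+1-G_y(t).
$$
Average this inequality against $u(y)$, and apply Eq. (6) and $h\le1$:
$$
\bar\rho(x)\le u(A^c)+\frac{\varepsilon(x)}2+h+b(t)\le h+\frac{\varepsilon(x)+2b(t)}h. \tag{7}
$$

Let $\gamma=1/64$. The set of $t$ with $h\in[\gamma,2\gamma]$ has $dG_x$-measure $\gamma$, and $\int b^2\,dG_x\le w(x)$ by Jensen's inequality. Some $t$ in this set therefore satisfies $b(t)^2\le w(x)/\gamma$. By Eq. (7), $\bar\rho(x)\le4\gamma$ whenever $\varepsilon(x)\le\gamma^2$ and $w(x)\le\gamma^5/4$. Markov's inequality and Eq. (5) show that the set $\mathcal B=\{x:\bar\rho(x)>1/16\}$ satisfies
$$
\beta:=\mu(\mathcal B)\le(\gamma^{-2}+4\gamma^{-5})\,\varepsilon. \tag{8}
$$

*Step 3: the partition.* Let $x,x'\notin\mathcal B$. Integrate the inequality $\rho(x,x')\le\rho(x,y)+\rho(y,x')$ against $\min\{q(x,y),q(x',y)\}$ to obtain
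$$
\rho(x,x')\{1-\rho(x,x')\}\le\bar\rho(x)+\bar\rho(x')\le1/8.
$$
Thus either $\rho(x,x')\le1/6$ or $\rho(x,x')\ge5/6$. By the triangle inequality, the first alternative is an equivalence relation on $\mathcal B^c$. Its classes are measurable, and there are countably many because $L^1(\mu)$ is separable. Let $\mathcal P$ consist of these classes and $\mathcal B$, disregarding null cells, and write $\pi=\pi_{\mathcal P}$.

Let $\lambda(x)$ be the mass of $q_x$ outside the cell of $x$, and put $\Lambda=\mathbb E\lambda(X)$. For $x\notin\mathcal B$,
$$
\lambda(x)\le q_x(\mathcal B)+\tfrac65\bar\rho(x)\le q_x(\mathcal B)+\tfrac1{10}.
$$
Since $\lambda\le1$ and $\mathbb Eq_X(\mathcal B)=\beta$, it follows that $\mathbb E\lambda(X)^2\le2\beta+\Lambda/10$.

Given $X_1$, the points $X_0$ and $X_2$ are independent with density $q_{X_1}$. If exactly one of them lies in the cell of $X_1$, then they lie in different cells. Therefore
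$$
2\,\mathbb E[\lambda(X)\{1-\lambda(X)\}]\le\mathbb P(X_0,X_2\text{ lie in different cells})\le\Lambda+\varepsilon/2.
$$
Combining these bounds gives
$$
\Lambda\le\varepsilon+5\beta. \tag{9}
$$

*Step 4: the distance to $\pi$.* Direct computation and transposition give $\|q\pi-\pi\|=\|\pi q-\pi\|=2\Lambda$. Put $r=q-\pi q$. With $I$ now denoting the identity operator,
$$
r^2-r=(I-\pi)(q^2-q)-(I-\pi)(q\pi-\pi)q,
$$
so $\|r^2-r\|\le2\varepsilon+4\Lambda$.

The row $r_y$ is $q_y$ minus the average of the rows over the cell of $y$. Hence $\|r_y\|_1\le1/3$ for $y\notin\mathcal B$. All rows and columns of $r$ have $L^1$ norm at most $2$. Consequently,
$$
\|r^2\|\le\int\|r(\cdot,y)\|_1\,\|r_y\|_1\,d\mu(y)\le\tfrac13\|r\|+4\beta.
$$
Thus $\frac23\|r\|\le2\varepsilon+4\Lambda+4\beta$. Since $\|q-\pi\|\le\|r\|+2\Lambda$, Eqs. (8) and (9) complete the proof. ∎

### B.2 Proof of Part (i)

Write $s=s_g$, $\eta=\eta_g$ and $\bar\eta=\mathbb E\eta(X)$. For any partition kernel $\pi$, the rows of $s-\pi$ integrate to zero. Hence $\|s_x-\pi_x\|_1=2\int(s_x-\pi_x)_-\ge2\eta(x)$, which is the first inequality.

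For the second, define
$$
q_0(x,y)=\frac{s_+(x,y)}{1+\max\{\eta(x),\eta(y)\}},\qquad \theta(x)=1-\int q_0(x,y)\,d\mu(y).
$$
Since $\int s_+(x,\cdot)=1+\eta(x)$, we have $\theta\ge0$. Also,
$$
0\le s_+(x,y)-q_0(x,y)\le s_+(x,y)\left\{\frac{\eta(x)}{1+\eta(x)}+\frac{\eta(y)}{1+\eta(y)}\right\}.
$$
This gives $\|s_+-q_0\|\le2\bar\eta$ and $\mathbb E\theta(X)\le\bar\eta$. Put
$$
q(x,y)=q_0(x,y)+\theta(x)\theta(y)/\mathbb E\theta(X),
$$
omitting the last term if $\mathbb E\theta(X)=0$. Then $q$ is a symmetric Markov kernel, and $a=q-s$ satisfies $\|a\|\le4\bar\eta$.

From $s^2=s$ we obtain $q^2-q=qa+aq-a-a^2$. Let $z(x)=\|a_x\|_1\le2+2\eta(x)$. Since $a$ is symmetric,
$$
\|a^2\|\le\mathbb Ez^2\le2\,\mathbb Ez+2\,\mathbb E(\eta z)\le12\bar\eta+4\,\mathbb E\eta^2.
$$
Therefore $\|q^2-q\|\le24\nu(g)$. Proposition 6 provides a partition kernel $\pi$ with $\delta:=\|s-\pi\|\le C\nu(g)$.

It remains to reduce the number of cells. Call a cell $A$ *good* if $\int_A\|s_x-\pi_x\|_1\,d\mu(x)<\mu(A)$. For any finite family of good cells, consider the matrix with entries $\mu(A)^{-1}\iint_{A\times B}s$. It differs from the identity by less than $1$ in the maximum row-sum norm, so it is invertible. Its rank is at most the rank of $s$. Hence there are at most $k+1$ good cells.

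The other cells have total probability at most $\delta$. Merging them into one good cell changes $\pi$ by at most $4\delta$ in norm. If there is no good cell, then $\delta\ge1$, and the one-cell partition is within $\delta+2\le3\delta$ of $s$. ∎

### B.3 Proof of Part (ii)

Fix $x$, and put $\omega=m_g(x)$, $b=m_{\mathcal P}(x)$ and $\pi=\pi_{\mathcal P}$. Assumption 1 and the inequality $M_g(\omega,x)\le M_g(b,x)$ give
$$
\kappa d^2(\omega,b)\le\int(\pi-s)(x,x')\{M(\omega,x')-M(b,x')\}\,d\mu(x')\le2D\,d(\omega,b)\,\|s_x-\pi_x\|_1.
$$
Thus $d(\omega,b)\le(2D/\kappa)\|s_x-\pi_x\|_1$. Integrate and apply part (i). Eq. (2) follows because $m_{\mathcal P}$ takes at most $k+1$ values. ∎

## C Auxiliary Lemmas

The first lemma allows us to prove upper bounds using arbitrary feature maps.

**Lemma 7.** *For every feature map $g$ of width $k$, there are $g_j\in\mathcal G_k$ with two hidden layers such that*
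$$
\iint|s_{g_j}-s_g|\to0,\qquad \limsup_j\|\eta_{g_j}\|_\alpha\le\|\eta_g\|_\alpha\quad(1\le\alpha\le\infty).
$$
*In the setting of Theorem 2, $\operatorname{Err}(g_j)\to\operatorname{Err}(g)$. The same holds if $\Omega$ is compact and $m_g(x)$ is unique for every $x$.*

*Proof.* Let $H$ be the closed convex hull of $g(\mathcal D)$. Translating $g$ does not change its weights, so we may assume $H\subset(1,\infty)^k$. Approximate $g$ in $L^2(\mu)$ by continuous maps, and compose these with the metric projection onto $H$.

Every continuous function on a compact set is a uniform limit of ReLU networks with one hidden layer and a linear output (Leshno et al., 1993). We thus obtain such networks $g_j$ with $g_j\to g$ in $L^2(\mu)$ and $\sup_x\operatorname{dist}\{g_j(x),H\}\le1/j$. Their outputs are positive, so a further ReLU leaves them unchanged. For large $j$, therefore, $g_j\in\mathcal G_k$.

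Let $s[u]$ be the row $s_g(x,\cdot)$ with $g(x)$ replaced by $u\in\mathbb R^k$, and define $s_j[u]$ likewise. The means and covariances converge, so $\|s_j[u]-s[u]\|_1\to0$ uniformly for $u$ in bounded sets. The map $u\mapsto s[u]$ is affine. It follows that $\|s_{g_j}(X,\cdot)-s_g(X,\cdot)\|_1$ is uniformly bounded and tends to zero in probability. This proves the assertions about the weights for $\alpha<\infty$.

The function $u\mapsto\int s[u]_-$ is convex and Lipschitz. Its supremum over $H$ is therefore $\|\eta_g\|_\infty$, which proves the case $\alpha=\infty$.

In the setting of Theorem 2, expanding the square in Eq. (1) gives
$$
m_g=\Pi_\Omega(s_gm_\oplus), \tag{10}
$$
where $\Pi_\Omega$ is the metric projection. This projection is $1$-Lipschitz and $m_\oplus$ is bounded, so the errors converge. In the compact case, $M_{g_j}(\cdot,X)\to M_g(\cdot,X)$ uniformly in probability. Uniqueness gives convergence of the minimizers in probability, and bounded convergence applies. ∎

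The second lemma perturbs the space of step functions and computes the resulting weights. We write $t^*(x,x')=t(x',x)$.

**Lemma 8.** *Let $\mathcal P$ have $n\ge2$ cells, and put $\pi=\pi_{\mathcal P}$.*

*(a) Let $t$ be a bounded kernel such that $t(x,\cdot)$ is constant on cells and has integral zero, and $t(\cdot,x')$ has integral zero over each cell. Suppose that $|t(x,x')|\le\tau(x)$, where $\sigma:=\mathbb E\tau(X)^2\le1/2$. Then there is a feature map $g$ of width $n-1$ such that, for all $x,x'$,*
$$
|(s_g-\pi-t-t^*)(x,x')|\le\tau(x)\tau(x')+2\sigma\{1+\tau(x)\}\{1+\tau(x')\}, \tag{11}
$$
$$
\eta_g(x)\le2\tau(x)+\mathbb E\tau(X)+2\sigma. \tag{12}
$$

*(b) Let $f$ be a feature map with mean zero, identity covariance and $|f|\le B$. Put $\bar f=\pi f$, and suppose that $\mathbb E|f-\bar f|^2\le1/(8B^2)$. Then some feature map $g$ of width $n-1$ satisfies $s_gf=f$, and satisfies Eq. (12) with $\tau=2B|f-\bar f|$.*

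*Proof.* (a) The hypotheses give $t\pi=t$, $\pi t=0$ and $t1=0$. Let $V=\{v+tv\}$, where $v$ ranges over the functions that are constant on cells. Since $\pi(v+tv)=v$, the space $V$ has dimension $n$ in $L^2(\mu)$. It contains $1$, so we may choose $g$ to complete $1$ to a basis of $V$.

Put $U=\pi+t$. Then $U^*U=\pi+t^*t$, and the orthogonal projection onto $V$ is
$$
s_g=U(I+t^*t)^{-1}U^*=\pi+t+t^*+tt^*-UWU^*,\qquad W=\sum_{j\ge1}(-1)^{j-1}(t^*t)^j.
$$
These kernel identities hold at every point, because both sides belong to $V\otimes V$. The kernel $t^*t$ is bounded by $\sigma$, so $W$ is bounded by $2\sigma$. Moreover, $|tt^*(x,x')|\le\tau(x)\tau(x')$ and $\|U_x\|_1\le1+\tau(x)$. This proves Eq. (11).

Integrating in $x'$, and using $\mathbb E\tau\le1$ and $\sigma\le1/2$, gives
$$
2\eta_g(x)\le\|(s_g-\pi)_x\|_1\le4\tau(x)+\mathbb E\tau+4\sigma.
$$
This proves Eq. (12).

(b) Since $B\ge1$, the matrix $S=\mathbb E(\bar f\bar f^\top)=I-\mathbb E\{(f-\bar f)(f-\bar f)^\top\}$ satisfies $S\succeq I/2$. Apply (a) to
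$$
t(x,x')=\{f(x)-\bar f(x)\}^\top S^{-1}\bar f(x').
$$
Its hypotheses hold with the stated $\tau$. Since $\bar f+t\bar f=f$, every coordinate of $f$ lies in $V$. ∎

## D Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

Let $D$ be the diameter of the range of $m_\oplus$, and let $\lambda$ be the smallest nonzero eigenvalue of its covariance.

For the lower bound, take the partition from Theorem 1(i). Since $m_{\mathcal P}=\pi_{\mathcal P}m_\oplus$ takes values in $\Omega$, Eq. (10) gives
$$
|m_g(x)-m_{\mathcal P}(x)|\le D\,\|(s_g-\pi_{\mathcal P})_x\|_1.
$$
Therefore
$$
\operatorname{Err}(g)+CD\,\nu(g)\ge Q_{k+1}. \tag{13}
$$

For the upper bound, let $f$ consist of the standardized principal components of $m_\oplus(X)$ with nonzero variance. Then $|f|\le B:=D/\sqrt\lambda$, and $m_\oplus$ is almost everywhere an affine function of $f$. Given $\delta>0$, choose at most $k+1$ points whose mean distance from $m_\oplus(X)$, measured to the nearest point, is at most $Q_{k+1}+\delta$. Partition $\mathcal D$ according to the nearest point, merging null cells into other cells. By Jensen's inequality,
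$$
\mathbb E|f-\bar f|\le2(Q_{k+1}+\delta)/\sqrt\lambda.
$$

We have $|f-\bar f|\le2B$ and $Q_{k+1}\to0$. Hence Lemma 8(b) applies for large $k$ and small $\delta$. The resulting feature map has $\operatorname{Err}(g)=0$. Since $\tau\le4B^2$, Eq. (12) gives $\nu(g)\le C_B\,\mathbb E|f-\bar f|$, where $C_B$ depends only on $B$. Apply Lemma 7 and let $\delta\downarrow0$. ∎

### D.2 Proof of Theorem 3 for $\alpha\ge2$

Any $n$ balls of radius $cn^{-1/p}$ cover at most half of the cube when $c$ is small, so $Q_n\gtrsim n^{-1/p}$. Since $\nu(g)\le\|\eta_g\|_2+\|\eta_g\|_2^2$, Eq. (13) gives the lower bound.

For the upper bound, use $\lfloor(k+1)^{1/p}\rfloor^p$ equal cubes and $f_i(x)=\sqrt{12}(x_i-1/2)$ in Lemma 8(b). The fit is exact and $\|\eta_g\|_\infty\le Ck^{-1/p}$. Apply Lemma 7. ∎

### D.3 Proof of Theorem 3 for $\alpha<2$

*Lower bound.* The kernel $s_g$ is symmetric and its rows integrate to one. Hence
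$$
\iint s_g(x,x')|x-x'|^2=2\,\mathbb E[X^\top\{X-m_g(X)\}]\le2\sqrt p\,\operatorname{Err}(g).
$$
A projection of rank at most $k+1$ satisfies $\iint|s_g|^2\le k+1$. Put $h=\frac12\{4(k+1)\}^{-1/p}$. By the Cauchy–Schwarz inequality,
$$
\iint_{|x-x'|\le h}(s_g)_+\le\{(k+1)(2h)^p\}^{1/2}=\tfrac12.
$$
The positive part has total mass at least $1$, so it contributes at least $h^2/2$ to the first integral. The negative part removes at most $p\|\eta_g\|_1$. Thus
$$
p\,\|\eta_g\|_1+2\sqrt p\,\operatorname{Err}(g)\ge h^2/2,
$$
and $\eta^*_\alpha(k)\ge\eta^*_1(k)\gtrsim k^{-2/p}$.

*Upper bound.* Let $n$ be the largest integer with $(n+1)^p\le k+1$. Put $z_j=\{1-\cos(j\pi/n)\}/2$ for $0\le j\le n$, and set $z_{-1}=0$ and $z_{n+1}=1$. The hat function at $z_j$, normalized to be a density, has mean
$$
(z_{j-1}+z_j+z_{j+1})/3=z_j+O(n^{-2}).
$$
This includes the endpoints $j=0$ and $j=n$.

Let $\psi_J$ be the tensor products of these hat functions, and let $\mathcal W$ be their span. Then $\mathcal W$ contains the affine functions and has dimension at most $k+1$. The kernel
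$$
K_0(x,x')=\sum_J\frac{\psi_J(x)\psi_J(x')}{\int\psi_J}
$$
is a symmetric Markov kernel, and $0\preceq K_0\preceq I$ as an operator. Let $f$ be as in Section D.2. Interpolation by hat functions reproduces $f$, so $u=f-K_0f$ satisfies $\|u\|_\infty\le Cn^{-2}$.

Let $F$ be the orthogonal projection onto the span of the coordinates of $f$, and put $K=F+(I-F)K_0(I-F)$. Then $0\preceq K\preceq I$, the range of $K$ lies in $\mathcal W$, and $K$ fixes $1$ and $f$. Moreover,
$$
(K-K_0)(x,x')=f(x)^\top u(x')+u(x)^\top f(x')-f(x)^\top\mathbb E(fu^\top)f(x').
$$
Hence $K(x,x')\ge-Cn^{-2}$ everywhere. Write
$$
K(x,x')=1+\sum_l\lambda_l\phi_l(x)\phi_l(x'),
$$
with at most $k$ terms. Here $0<\lambda_l\le1$, and the $\phi_l\in\mathcal W$ are orthonormal with mean zero. We take the first $p$ of them to be the coordinates of $f$, with $\lambda_l=1$.

Choose bounded orthonormal functions $\xi_l$ that are orthogonal to $\mathcal W$ and supported on a cube of volume $\delta$. This is possible because $\mathcal W$ has finite dimension. Define
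$$
g_l=\sqrt{\lambda_l}\,\phi_l+\sqrt{1-\lambda_l}\,\xi_l.
$$
These features are orthonormal, have mean zero, and include $f$. Thus $\operatorname{Err}(g)=0$. With $\Xi=\sum_l|\xi_l|$,
$$
|(s_g-K)(x,x')|\le C_k\{\Xi(x)+\Xi(x')+\Xi(x)\Xi(x')\},
$$
where $C_k$ does not depend on $\delta$. By Hölder's inequality, $\|\Xi\|_1\le\|\Xi\|_\alpha\le k\delta^{1/\alpha-1/2}$. For $\alpha<2$, it follows that
$$
\limsup_{\delta\downarrow0}\|\eta_g\|_\alpha\le Cn^{-2}\le C'k^{-2/p}.
$$
Lemma 7 completes the proof. ∎

## E Proofs of Theorem 4 and Corollary 5

Using a smooth orthonormal frame on $\Omega$, regard
$$
\Gamma(x,x')=\nabla_\omega M(m_\oplus(x),x')
$$
as a smooth vector-valued function on $\mathcal D\times\mathcal D$. Since $m_\oplus(x)$ is an interior minimizer, $\Gamma(x,x)=0$. Put $J_x=\partial_{x'}\Gamma(x,x')|_{x'=x}$.

Differentiating $\Gamma(x,x)=0$ shows that $-J_x$ is the Hessian of $M(\cdot,x)$ at $m_\oplus(x)$ times the derivative of $m_\oplus$. If $\dim\Omega=p$, then $J_x$ is invertible, so $\Gamma(x,X)$ does not lie in a hyperplane. This verifies Assumption 4 in that case.

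Suppose that $g$ satisfies the bound in Eq. (3). Then $m_g$ is unique, so Lemma 7 applies. Strong convexity along the geodesic from $m_\oplus(x)$ to $m_g(x)$ gives
$$
d\{m_g(x),m_\oplus(x)\}\le\frac2\kappa\left|\int s_g(x,x')\Gamma(x,x')\,d\mu(x')\right|. \tag{14}
$$
All feature maps constructed below satisfy that bound for large $k$. Throughout, $\mathcal P$ consists of equal cubes of side $h=\lfloor(k+1)^{1/p}\rfloor^{-1}$, and $\pi=\pi_{\mathcal P}$.

### E.1 Proof of Part (i)

The map $m_\oplus$ is bi-Lipschitz, so the preimage of a ball of radius $r$ has Lebesgue measure $O(r^p)$. Since the density of $\mu$ is bounded below, $Q_n\gtrsim n^{-1/p}$. If $\|\eta_g\|_\infty\le\eta\le1$, then $\nu(g)\le2\eta$, and Eq. (2) gives
$$
\operatorname{Err}(g)+C\eta\ge c'k^{-1/p}. \tag{15}
$$
This proves the lower bound.

For the upper bound, use the indicators of all cells but one as features. Then $s_g=\pi$ and $\eta_g=0$, and Eq. (14) gives error $O(h)$. By Lemma 7, $\mathcal E(k,\eta)=O(h)$ for every $\eta>0$. ∎

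### E.2 Proof of Part (ii)

For $z\in\mathcal D$, define the $\mathbb R^p$-valued function
$$
u_z(x')=J_z^\top\operatorname{Cov}\{\Gamma(z,X)\}^{-1}\{\Gamma(z,x')-\mathbb E\Gamma(z,X)\}.
$$
By Assumption 4 and compactness, these functions are uniformly bounded and uniformly Lipschitz. They satisfy
$$
\int u_z=0,\qquad \int\Gamma(z,x')u_z(x')^\top\,d\mu(x')=J_z.
$$
Let $z(x)$ be the $\mu$-centroid of the cell containing $x$, and set
$$
t(x,x')=\{x-z(x)\}^\top(\pi u_{z(x)})(x').
$$
This kernel satisfies the hypotheses of Lemma 8(a) with a constant $\tau=O(h)$. The resulting feature map has $\|\eta_g\|_\infty=O(h)$, and $s_g=\pi+t+t^*+O(h^2)$ uniformly.

Write $z=z(x)$. Taylor expansion, together with $\Gamma(x,x)=0$, gives
$$
\int\pi(x,x')\Gamma(x,x')\,d\mu(x')=J_z(z-x)+O(h^2).
$$
Since $\pi u_z=u_z+O(h)$ and $\Gamma(x,\cdot)=\Gamma(z,\cdot)+O(h)$,
$$
\int t(x,x')\Gamma(x,x')\,d\mu(x')=J_z(x-z)+O(h^2).
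$$
Finally, $t(\cdot,x)$ integrates to zero over each cell, so
$$
\int t^*(x,x')\Gamma(x,x')\,d\mu(x')=\int t(x',x)\{\Gamma(x,x')-\Gamma(x,z(x'))\}\,d\mu(x')=O(h^2).
$$
The first-order terms cancel, and Eq. (14) gives $\operatorname{Err}(g)=O(h^2)$. Apply Lemma 7, taking $C$ larger than the constant in the bound on $\|\eta_g\|_\infty$. ∎

### E.3 Proof of Part (iii)

Consider polynomials $v$ on $\mathcal D$ of degree at most $L\ge1$ in each variable. We use three classical facts (see Timan, 1963).

- Expansion in Legendre polynomials, together with the lower bound on the density, gives $\|v\|_\infty\le CL^p\|v\|_2$.
- Markov's inequality gives $\|\partial_iv\|_\infty\le2L^2\|v\|_\infty$.
- By Jackson's theorem, for each $N$, every function in a bounded subset of $C^N(\mathcal D)$ is uniformly within $C_NL^{-N}$ of such a polynomial.

Let $f$ be an orthonormal basis of the polynomials in this space that have mean zero. Applying the first two facts to $a^\top f$ for unit vectors $a$ gives $|f|\le CL^p$ and $|f-\bar f|\le CL^{p+2}h$.

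Take $L=\lfloor k^\theta\rfloor$, where $0<(2p+2)\theta<1/p-\zeta$. For large $k$, Lemma 8(b) provides a feature map of width at most $k$ whose weights reproduce all these polynomials, with
$$
\|\eta_g\|_\infty\le CL^{2p+2}h=o(k^{-\zeta}).
$$
For each $x$, approximate $\Gamma(x,\cdot)$ by Jackson's theorem. Since $\int|s_g(x,\cdot)|=1+2\eta_g(x)$ and $\Gamma(x,x)=0$,
$$
\left|\int s_g(x,x')\Gamma(x,x')\,d\mu(x')\right|\le\{2+2\eta_g(x)\}\,C_NL^{-N}.
$$
As $N$ is arbitrary, Eq. (14) and Lemma 7 prove the claim. ∎

### E.4 Proof of Corollary 5

Eq. (15) gives $k\gtrsim(\varepsilon+\eta)^{-p}$. In the linear model, Eq. (13) gives the same bound.

If $\varepsilon\ge\eta$, use the regressogram with $k$ a large multiple of $\varepsilon^{-p}$. If $\eta^2\le\varepsilon<\eta$, use Theorem 4(ii) with $k$ a large multiple of $\eta^{-p}$. In the linear model, the exact construction of Section D.2 covers every $\varepsilon<\eta$ at this width. In each case, Lemma 7 supplies the ReLU network. ∎
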